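\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Explicit matrices for integer sparse recovery at the Singleton bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distinguishing all $s$-sparse integer signals requires $2s$ linear measurements, and narrowing a signal down to a finite list requires $s$. Random matrices with bounded entries come close to the first limit, but they provide neither a construction nor a reconstruction algorithm. We attain both limits asymptotically, at every fixed compression ratio, with explicit matrices of zeros and ones. From $m\le(2+\eps)s$ measurements we recover every $s$-sparse integer vector in polynomial time. From $m\le(1+\eps)s$ measurements we find a list of bounded size that contains it. Both algorithms tolerate adversarial noise of Euclidean norm proportional to $\sqrt m$, which is the optimal order. The main tool is a $p$-adic weighting that packs the scattered support of a vector into almost full cells. We also show that Legendre symbols give $m\times2m$ matrices with entries $0,\pm1$ and no vanishing maximal minor. These results address questions of Fukshansky, Needell and Sudakov and of Karingula and Lovett.
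\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing \cite{FR} one observes
\begin{equation}\label{noisy}
\by=A\bx+\be\in\RR^m,
\end{equation}
where $A$ is an $m\times d$ matrix, $\be$ is noise, and the signal $\bx$ is \emph{$s$-sparse}, that is, $\|\bx\|_0:=|\supp\bx|\le s$. When the signal has integer coordinates, one can hope to find it exactly in spite of the noise. Fukshansky, Needell and Sudakov \cite{FNS} studied which matrices make this possible. Since scaling $A$ scales the admissible noise, they required the entries to be bounded. They proved by a probabilistic argument that there are $m\times d$ integer matrices with no vanishing $m\times m$ minor, with $d=1.2938\,m$ for entries $0,\pm1$ and with $d=\Omega(\sqrt k\,m)$ for entries bounded by $k$. They asked whether such matrices can be constructed explicitly. They also called for efficient reconstruction methods, as theirs makes $\binom dm$ calls to a closest vector oracle. Karingula and Lovett \cite{KL} raised the same two questions for maximum distance separable (MDS) codes over the integers, of constant rate and constant alphabet size.

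More has since been learned about existence. Konyagin \cite{Kon} and Konyagin and Sudakov \cite{KS} improved the upper bounds on $d$. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} showed that in a random sign matrix any $(1-\delta)m$ columns are independent up to $d=m^{1+1/(2-2\delta)-o(1)}$; see also the earlier work of Bshouty and Mazzawi \cite{BM}. Explicit constructions have been much weaker. The Vandermonde matrices modulo a prime used in \cite{KS} can be decoded efficiently \cite{Ryu}, but their entries grow linearly with $m$. The matrices of Fukshansky and Hsu \cite{FH} have bounded entries, and they achieve $d/m\to\infty$ for sparsity $o(\log m)$.

Coding theory does offer explicit codes over constant alphabets that approach the Singleton bound. These are algebraic geometry codes over $\FF_{p^2}$ \cite{TVZ} and expander codes whose symbols are long vectors over $\FF_p$ \cite{AEL,GI,RS}. However, an integer reduces to a single element of $\FF_p$. A check over a larger alphabet therefore costs several integer measurements, and optimality is lost. The same obstacle affects the codes that achieve list decoding capacity \cite{GR}. Here we remove it by working modulo a power of $p$. The resulting matrices are explicit and efficiently decodable, and their number of rows is asymptotically optimal.

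\section{Problem formulation and main results}

Write $\ZZ^d_s$ for the set of $s$-sparse vectors in $\ZZ^d$ and $\|\cdot\|$ for the Euclidean norm. No bound is imposed on the entries of a signal. A matrix is \emph{explicit} if it is produced by a deterministic polynomial-time algorithm. All our reconstruction algorithms are deterministic, and their running time is polynomial in the dimensions and in the bit length of the rational input $\by$.

An integer matrix is injective on $\ZZ^d_s$ exactly when any $2s$ of its columns are linearly independent. For $d\ge2s$ this forces $m\ge2s$, which is the Singleton bound.

\begin{prob}\label{P1}
For a prescribed ratio $d/m$, construct an explicit $m\times d$ integer matrix with bounded entries in which any $m$ columns, or any $m-o(m)$ columns, are linearly independent.
\end{prob}

\begin{prob}\label{P2}
For such a matrix, reconstruct $\bx\in\ZZ^d_s$ from \eqref{noisy} in polynomial time, with $s$ and $\|\be\|$ as large as possible.
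\end{prob}

Our first result solves the asymptotic form of both problems.

\begin{thm}\label{main}
There are absolute constants $C_0,c_0>0$ with the following property. Let $0<\eps\le1/2$, and let $r\ge2$, $s$ and $d$ be integers with $2s\le d\le rs$ and
\begin{equation}\label{range}
\log s\ge C_0\,\eps^{-1}\log(1/\eps)\log^2(r/\eps).
\end{equation}
Then there is an explicit matrix $A\in\{0,1\}^{m\times d}$ with $m\le(2+\eps)s$ such that:
\begin{enumerate}
\item any $2s$ columns of $A$ are linearly independent, and $\|A\bz\|>2c_0\eps^{3/2}\sqrt m$ for all nonzero $\bz\in\ZZ^d_{2s}$;
\item every $\bx\in\ZZ^d_s$ can be reconstructed in polynomial time from $A\bx+\be$ whenever $\|\be\|\le c_0\eps^{3/2}\sqrt m$.
\end{enumerate}
\end{thm}

\begin{rem}
For fixed $r$ the theorem gives $m=2s\bigl(1+O((\log\log s)^3/\log s)\bigr)$. For fixed $\eps$ it allows $d$ to be as large as $s\exp(c_\eps\sqrt{\log s})$. The order $\sqrt m$ of the noise is best possible, since every column has norm at most $\sqrt m$.
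\end{rem}

The framework of \cite{FNS} aims at sparsity all the way up to $m$. Past $m/2$ the signal need not be unique, so the appropriate goal is a short list. This can also be achieved.

\begin{thm}\label{list}
Fix $0<\eps\le1/2$ and an integer $r\ge2$. There is a constant $\Lambda=\Lambda(\eps,r)$ such that, for all large $s$ and all $d\le rs$, there is an explicit matrix $A\in\{0,1\}^{m\times d}$ with $m\le(1+\eps)s$ and the following property. For every $\by$, the set
$$\{\bx\in\ZZ^d_s:\ \|A\bx-\by\|\le c_0\eps^{3/2}\sqrt m\}$$
has at most $\Lambda$ elements and can be computed in polynomial time.
\end{thm}

The exponents in the running times are absolute in Theorem~\ref{main} and depend on $\eps$ and $r$ in Theorem~\ref{list}. Our last result has no slack in the number of rows.

\begin{thm}\label{paley}
Let $p$ be an odd prime and $m=(p+1)/2$. Form the $m\times p$ matrix of Legendre symbols $\bigl(\frac{i+j}{p}\bigr)$, $0\le i<m$, $0\le j<p$, and append a column of ones. The resulting $m\times2m$ matrix $A$ has no vanishing $m\times m$ minor. For $s\le m/2$, every $\bx\in\ZZ^{2m}_s$ can be reconstructed in polynomial time from $A\bx+\be$ whenever all $|e_i|<1/2$.
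\end{thm}

\begin{rem}
Theorem~\ref{paley} gives explicit MDS matrices of constant rate over a constant alphabet, as requested in \cite{KL}. For these values of $m$ it also improves the ratio $1.2938$ of \cite{FNS}. We do not obtain bounded explicit matrices with $d>2m$ in which \emph{all} maximal minors are nonzero. For larger ratios our answer is the asymptotic one in Theorem~\ref{main}. The range \eqref{range} is also smaller than the range known for random matrices \cite{FSSZ}.
\end{rem}

Here is the main idea. We cut the signal into blocks, compute the moments of each block, and multiply later moments by higher powers of $p$. If a block has $w$ nonzero entries, the leading $p$-adic digit of its weighted moments lies in roughly the first $w$ positions, wherever those entries are. Such an initial segment fills long cells almost completely. A code whose symbols are whole cells can therefore be applied with negligible loss. Measuring a vector by the lengths of initial segments is familiar from the metric of Rosenbloom and Tsfasman \cite{RT}; the weighting converts Hamming weight into a weight of that kind.

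Section~\ref{integer} gives this construction and Section~\ref{recon} gives its decoder. In Section~\ref{binary} we pass to entries $0,1$, add protection against noise, and prove Theorem~\ref{main}. Theorems~\ref{list} and~\ref{paley} are proved in Sections~\ref{lists} and~\ref{residues}.

\section{An integer matrix}\label{integer}

Let $\eta\le1/10$ be the reciprocal of a positive integer, and put $\kappa=16r/\eta$. The construction depends on an odd prime $p$ and a positive integer $b$ with $\kappa^2b\le4rs$. Let $n$ be the least number of the form $(\kappa\nu)^2$, with $\nu$ a positive integer, such that $nb\ge4rs$. Put $N=n/\kappa$ and $L=\kappa b$. Then
\begin{equation}\label{sizes}
4rs\le nb\le16rs,\qquad N\le\eta s/b.
\end{equation}
Deleting columns preserves the conclusions of Theorems~\ref{main} and~\ref{list}, so from now on we take $d=nb=NL$.

Divide the $d$ coordinates into $N$ \emph{blocks} of length $L$. Divide each block into $\kappa$ consecutive \emph{cells} of length $b$, numbered $1,\dots,\kappa$. The \emph{level} of cell $c$ is $h(c)=\lfloor\log_{1+\eta}c\rfloor$, so that
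\begin{equation}\label{level}
c\ge(1+\eta)c'\quad\Longrightarrow\quad h(c)>h(c').
\end{equation}
Write $h_i$ for the level of the cell containing position $i\in\{0,\dots,L-1\}$, and put $\ell=h(\kappa)$ and $Q=p^{\ell+1}$.

We need two integer matrices, with the following properties modulo $p$.
\begin{enumerate}
\item[(V)] The $L\times L$ matrix $V$ is invertible. For each $c\le\kappa$, its first $cb$ rows annihilate no nonzero vector with at most $(c-2)b$ nonzero entries.
\item[(H)] The matrix $H$ has $d$ columns and annihilates no nonzero vector with at most $\Delta$ nonzero cells.
\end{enumerate}
Matrices defined over $\FF_p$ are lifted to have entries in $\{0,\dots,p-1\}$. For $\bz\in\ZZ^L$ define
$$\bmu(\bz)=\bigl(p^{h_i}(V\bz)_i\bigr)_{0\le i<L},$$
and extend $\bmu$ to $\ZZ^d$ block by block. Let $B$ be the matrix with entries in $\{0,\dots,Q-1\}$ for which
\begin{equation}\label{B}
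B\bx\equiv H\bmu(\bx)\pmod Q\qquad\text{for all }\bx\in\ZZ^d.
\end{equation}
Since $h_i\le\ell$ and $V$ is invertible modulo $p$, the residue $\bmu(\bx)\bmod Q$ determines $\bx\bmod p$.

\begin{prop}\label{pack}
Let $\bz\in\ZZ^d$ satisfy $(1+\eta)\|\bz\|_0/b+4N\le\Delta$. If $B\bz\equiv0\pmod Q$, then $\bz\equiv0\pmod p$. If $B\bz=0$, then $\bz=0$.
\end{prop}

\begin{proof}
Suppose that $B\bz\equiv0\pmod Q$ and $\bz\not\equiv0\pmod p$. Let $p^t$ be the largest power of $p$ dividing $\bmu(\bz)$. Then $t\le\ell$, and $\bxi=p^{-t}\bmu(\bz)\bmod p$ is a nonzero vector annihilated by $H$. We count its nonzero cells.

Consider a block in which $\bz$ has $w\ge1$ nonzero entries. Write this block as $p^v\bz'$ with $\bz'\not\equiv0\pmod p$, and put $c'=\lceil w/b\rceil+2$. If $c'\le\kappa$, then by (V) some entry of $V\bz'$ in the first $c'$ cells is not divisible by $p$. Hence $t\le v+h(c')$. Cell $c$ of the weighted block is divisible by $p^{v+h(c)}$. By \eqref{level}, the vector $\bxi$ therefore vanishes on all cells $c\ge(1+\eta)c'$ of this block. The same is vacuously true if $c'>\kappa$.

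The block thus contributes at most $(1+\eta)(w/b+3)\le(1+\eta)w/b+4$ nonzero cells. Summing over the blocks contradicts (H). The last assertion follows by dividing $\bz$ by $p$ repeatedly.
\end{proof}

The matrix $H$ will come from an expander. Since $n$ is a square, there is an explicit $8$-regular multigraph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. This is due to Margulis and to Gabber and Galil; see \cite[Section~8]{HLW}. For $D=8^j$, the $j$-th power of its adjacency matrix defines a $D$-regular bipartite multigraph with $n$ vertices on each side. We identify the left vertices with the cells and put $\lambda=(5\sqrt2/8)^j$. Chebyshev's inequality gives the following sampling property.
\begin{enumerate}
\item[(S)] Let $\omega$ be a real function on one side, with mean $\bar\omega$, and let $\theta>0$. At most $\lambda^2\|\omega\|^2/\theta^2$ vertices on the other side see an average of $\omega$, over their $D$ edges, greater than $\bar\omega+\theta$.
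\end{enumerate}
We also use standard errors-and-erasures decoding of Reed--Solomon codes \cite{Roth}.
\begin{enumerate}
\item[(RS)] Let $\rho\le D<p$ and $\bv\in\FF_p^D$. Given the power sums $\sum_{j=1}^Dv_jj^i$ for $0\le i<\rho$, and a set $R$ with $|R|+2|\supp\bv\setminus R|\le\rho$, one can find $\bv$ in time $p^{O(1)}$.
\end{enumerate}

We now choose the parameters for Theorem~\ref{main}. Let $D$ be the least power of $8$ with $\lambda\le\eta^2/(32r)$, so that $32r/\eta^2\le D\le(r/\eta)^{O(1)}$. Put
$$b=\lfloor(1-\eta)D\rfloor,\qquad\Delta=(2+7\eta)s/b,\qquad\delta=\Delta/n,\qquad\rho=\lceil(1+\eta)\delta D\rceil.$$
By \eqref{sizes} we have $1/(8r)\le\delta\le1/2$. Hence $\lambda\le\eta^2\delta/4$ and $\rho\le(1+2\eta)\delta D\le D$. Take a prime $p$ with $L<p\le2L$; in particular $p>D$. Let $V=(j^i)$ with $0\le i<L$ and $1\le j\le L$. This Vandermonde matrix satisfies (V).

For $H$ we use the expander code of Roth and Skachek \cite{RS}, which builds on \cite{AEL,GI}. Regard each cell of $\bxi\in\FF_p^d$ as a polynomial of degree less than $b$, and write its values at $1,\dots,D$ on the edges leaving that cell. At each right vertex, record the $\rho$ power sums of the incoming word, as in (RS). These records form $H\bxi$. The number of rows of $H$, and hence of $B$, is
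\begin{equation}\label{rows}
n\rho\le(1+2\eta)\Delta D=(2+O(\eta))s.
\end{equation}
For completeness we prove the decoding property that we need.

\begin{lem}\label{outer}
Let $R$ be a set of cells. Suppose that $\bxi\in\FF_p^d$ has $E$ nonzero cells outside $R$, where $|R|+2E\le\Delta$. Then $\bxi$ can be found from $H\bxi$ and $R$ in polynomial time. In particular, {\rm(H)} holds.
\end{lem}

\begin{proof}
Let $\omega$ be $1$ on $R$, $2$ on the other nonzero cells, and $0$ elsewhere. Put $W=\sum\omega\le\delta n$. Call a right vertex \emph{overloaded} if the sum of $\omega$ over its edges exceeds $\rho$. By (S), the number of overloaded vertices is at most
$$\frac{2\lambda^2W}{(\eta\delta)^2}\le\frac{\eta^2W}8\le\frac{\eta n}4.$$
Apply (RS) at every right vertex, treating the edges from $R$ as erased. The answer is correct unless the vertex is overloaded. Here and below, a decoder that fails returns zero.

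By (S) with $\theta=\eta/4$, at most $2\lambda^2W\le W/4$ cells have more than $\eta D/2$ edges to overloaded vertices. The code used at a cell has distance $D-b+1>\eta D$. Decoding it at every cell therefore gives an estimate $\hat\bxi$ that is wrong in at most $W/4$ cells. Repeat the procedure for $\bxi-\hat\bxi$ with $R=\emptyset$. The quantity $W$ at least halves in each round, so $O(\log n)$ rounds determine $\bxi$.

For (H), let $R$ be the set of nonzero cells of a vector in the kernel, with $|R|\le\Delta$. The algorithm must return both this vector and zero.
\end{proof}

By \eqref{sizes} and Proposition~\ref{pack}, any $2s$ columns of $B$ are linearly independent. The entries of $B$ are less than $Q$, where
\begin{equation}\label{Q}
\log Q=O\bigl(\eta^{-1}\log^2(r/\eta)\bigr).
\end{equation}
This bound does not depend on $s$.

\section{Reconstruction algorithm}\label{recon}

We find $\bmu(\bx)$ one $p$-adic digit at a time. The later digits need not be supported on short initial segments. We therefore predict each digit from the earlier ones and decode only the error of the prediction. The predictor is a weighted version of the shortest linear recurrence used in Reed--Solomon decoding.

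\begin{lem}\label{predict}
Let $\bz\in\ZZ^L$ have $w$ nonzero entries, let $\bmu=\bmu(\bz)$, and let $0\le t\le\ell$. From $\bmu\bmod p^t$ alone one can compute, in polynomial time, an integer $0\le u\le w$ and a vector $\hat\bmu\equiv\bmu\pmod{p^t}$ such that $p^{-t}(\bmu-\hat\bmu)$ vanishes modulo $p$ on all cells
$$c>(1+\eta)(u+w)/b+2.$$
\end{lem}

\begin{proof}
To a monic integer polynomial $g(Z)=\sum_{k=0}^ug_kZ^k$ of degree $u\le L$, associate the $L\times L$ matrix $G$ given by
$$(G\bv)_i=v_i\quad(i<u),\qquad(G\bv)_i=\sum_{k=0}^ug_k\,p^{h_i-h_{i-u+k}}v_{i-u+k}\quad(u\le i<L).$$
This is a lower triangular integer matrix with unit diagonal. Modulo $p$ it is block diagonal, with one block for each level. For $u\le i<L$ we have
\begin{equation}\label{tau}
(G\bmu)_i=p^{h_i}\tau_i,\qquad\text{where }\tau_i=\sum_{j=1}^Lz_j\,g(j)\,j^{i-u}.
\end{equation}

Call $g$ \emph{admissible} if $(G\bmu)_i\equiv0\pmod{p^t}$ for $u\le i<L$. For each $u$ this is a system of linear congruences in $g_0,\dots,g_{u-1}$ with known coefficients. We can therefore find an admissible $g$ of least degree $u$ in polynomial time. By \eqref{tau}, the polynomial $f(Z)=\prod_{j\in\supp\bz}(Z-j)$ is admissible, so $u\le w$.

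Define $\hat\bmu$ by requiring that the first $u$ entries of $G\hat\bmu$ be the known residues of $\mu_0,\dots,\mu_{u-1}$ and that its other entries be zero. Then $G(\bmu-\hat\bmu)\equiv0\pmod{p^t}$, so $\bxi=p^{-t}(\bmu-\hat\bmu)$ is integral. If $w=0$, then $\bxi=0$. Otherwise put $c'=\lceil(u+w)/b\rceil$. We may assume that $c'\le\kappa$, since otherwise the assertion is vacuous.

The positions $u,\dots,u+w-1$ lie in the first $c'$ cells, so $p^t$ divides $p^{h(c')}\tau_i$ for these $i$. The sequence $(\tau_i)$ satisfies the monic integer recurrence of order $w$ with characteristic polynomial $f$. Hence $p^t$ divides $p^{h(c')}\tau_i$ for every $i\ge u$. If $h_i>h(c')$, it follows that
$$(G\bxi)_i=p^{h_i-t}\tau_i\equiv0\pmod p.$$
Since $G$ is invertible and block diagonal modulo $p$, the vector $\bxi$ vanishes modulo $p$ on every level above $h(c')$. Now apply \eqref{level}.
\end{proof}

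\noindent{\bf Reconstruction Algorithm.}
\begin{enumerate}
\item {\it Input:} A vector $\by=B\bx$ with $\bx\in\ZZ^d_s$. If $\by=0$, return $0$. Otherwise perform steps (2) and (3) for $t=0,\dots,\ell$.
\item {\it Prediction:} Knowing $\bmu(\bx)\bmod p^t$, apply Lemma~\ref{predict} in every block to obtain $\hat\bmu$. In a block where the lemma returns $u$, put the cells $c\le2(1+\eta)u/b$ into $R$.
\item {\it Correction:} Apply Lemma~\ref{outer} to $p^{-t}(\by-H\hat\bmu)\bmod p$ and $R$, obtaining $\bxi$. Then $\bmu(\bx)\equiv\hat\bmu+p^t\bxi\pmod{p^{t+1}}$.
\item {\it Residue:} From $\bmu(\bx)\bmod Q$, compute the vector $\bx_0\equiv\bx\pmod p$ with entries in $(-p/2,p/2)$.
\item {\it Lifting:} Run the algorithm on $(\by-B\bx_0)/p$ to obtain $\bx'$, and return $\bx_0+p\bx'$.
\end{enumerate}

\begin{prop}\label{decode}
The algorithm returns $\bx$ in polynomial time.
\end{prop}

\begin{proof}
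By \eqref{B}, the input to Lemma~\ref{outer} in step (3) is $H\bxi$, where $\bxi=p^{-t}(\bmu(\bx)-\hat\bmu)\bmod p$. We check the hypothesis of that lemma. For a block in which $\bx$ has $w$ nonzero entries, put
$$\alpha=\lfloor2(1+\eta)u/b\rfloor,\qquad\beta=(1+\eta)(u+w)/b+2.$$
Since $u\le w$, we have $\alpha\le\beta$. The block contributes at most
$$\alpha+2(\beta-\alpha)\le2(1+\eta)w/b+5$$
to $|R|+2E$. By \eqref{sizes}, the total is at most $2(1+\eta)s/b+5N\le\Delta$. Thus steps (2)--(4) are correct.

Step (5) is the usual $p$-adic lifting, as in \cite{Ryu}. The vector $(\bx-\bx_0)/p$ is supported inside $\supp\bx$, and its norm is at most $2\|\bx\|/p$. The columns of $B$ on $\supp\bx$ are independent, so Cramer's rule gives
\begin{equation}\label{cramer}
\max_j|x_j|\le s!\,Q^s\|\by\|.
\end{equation}
The recursion therefore has polynomial depth.
\end{proof}

\section{Binary matrix construction}\label{binary}

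Writing the entries of $B$ in binary would multiply the number of rows by $\log_2Q$. Because $B$ is sparse, we can do much better. The next lemma adapts Lindstr\"om's M\"obius function method for coin weighing \cite{Lin}.

\begin{lem}\label{mobius}
Let $B$ have $m_0$ rows and entries in $\{0,\dots,Q-1\}$. Suppose that its rows are divided into $\Gamma$ classes, and that rows in the same class have disjoint supports. Put $v=\lceil\log_2Q\rceil+1$. Then $B=TA_0$, where $T$ is an integer matrix and $A_0$ is a matrix of zeros and ones with at most
$$(1+\eta)\bigl(m_0+\Gamma(4/\eta)^v\bigr)$$
rows. Both can be computed in time polynomial in this bound and the number of columns.
\end{lem}

\begin{proof}
Take a ground set of $(2+1/\eta)v$ elements. It has $M\le(4/\eta)^v$ subsets of size $v$. Let $\mathcal U$ be the family of its subsets of size at most $v$. For $j\le v$, the number of $(j-1)$-subsets is at most $\eta/(1+\eta)$ times the number of $j$-subsets. Hence $|\mathcal U|\le(1+\eta)M$. For $f:\mathcal U\to\ZZ$ and $|S|=v$, put
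$$(T_0f)(S)=\sum_{U\subseteq S}(-1)^{|U|}f(U).$$

Given $S$ and $0\le k\le2^{v-1}$, choose a family $\mathcal E$ of $k$ subsets of $S$ of even size. Let $f_{S,k}(U)$ be $1$ if $U\cap S\in\mathcal E$ and $0$ otherwise. Then $(T_0f_{S,k})(S)=k$. If $S'\ne S$, pick $i\in S'\setminus S$. The terms $U$ and $U\triangle\{i\}$ cancel, so $(T_0f_{S,k})(S')=0$.

Split each class into groups of at most $M$ rows, with at most $m_0/M+\Gamma$ groups in all. Label the rows of each group by distinct $v$-subsets. Within a group, a column of $B$ has at most one nonzero entry. If this entry is $k$ in row $S$, replace that part of the column by $f_{S,k}$. If there is no such entry, replace it by zero. This defines $A_0$, and $T$ applies $T_0$ in each group.
\end{proof}

The lemma applies to our matrix with $\Gamma=\kappa D^2\rho$. Indeed, the $\rho$ rows at a right vertex are supported on the at most $D$ blocks adjacent to it, and each block is adjacent to at most $\kappa D$ right vertices. Color the right vertices greedily with $\kappa D^2$ colors so that vertices sharing a block get different colors. Then classify each row by its color and its index at its vertex.

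To deal with noise we need binary codes of high rate. These come from Forney's concatenation \cite{For}.

\begin{lem}\label{concat}
There is $\theta_0>0$ such that, for all $M\ge5$ and $0<\theta\le\theta_0$, there is an explicit systematic binary linear code with $M$ message bits and at most $10\theta^{1/3}M$ check bits that corrects $\theta M$ errors in polynomial time.
\end{lem}

\begin{proof}
Put $\beta=\sqrt\theta$ and $g=\lceil\log_24M\rceil\le M$. Read the message as $\lceil M/g\rceil$ symbols of $\FF_{2^g}$ and append $2\lfloor\beta M/g\rfloor$ Reed--Solomon check symbols. There are now at most $4M/g$ symbols.

If $\beta g\ge1$, protect each symbol against $\lfloor\beta g\rfloor$ errors by $\lceil\beta^{2/3}g\rceil\le2\beta^{2/3}g$ further check bits. Varshamov's greedy construction finds such an inner code in time $2^{O(g)}$, because $\sum_{j\le2\beta g}\binom{2g}j<2^{\beta^{2/3}g}$ for small $\beta$. If $\beta g<1$, add nothing.

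A symbol is decoded wrongly only if it suffers more than $\beta g$ errors. At most $\lfloor\beta M/g\rfloor$ symbols do so, and the Reed--Solomon code corrects them. The total number of check bits is at most $2\beta M+8\beta^{2/3}M$.
\end{proof}

The next lemma uses these codes at all scales, in the spirit of Construction D for lattices \cite{BS}.

\begin{lem}\label{noise}
There is an absolute constant $c_1>0$ with the following property. To any integer matrix $A_0$ with $M\ge5$ rows one can explicitly append at most $\eta M$ rows of zeros and ones, obtaining a matrix $A$, so that $A_0\bx$ can be computed in polynomial time from $A\bx+\be$ for every integer vector $\bx$ and every $\be$ with $\|\be\|^2\le c_1\eta^3M$.
\end{lem}

\begin{proof}
Put $\theta_i=16c_1\eta^34^{-i}$. At most $\theta_iM$ coordinates of $\be$ have absolute value at least $2^{i-2}$. Let $J\ge1$ be least with $\theta_{J+1}M<1$.

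Set $A^{(J+1)}=A_0$, and define $A^{(i)}$ for $i=J,\dots,1$ as follows. Apply Lemma~\ref{concat} with parameter $\theta_i$ and with message length equal to the number of rows of $A^{(i+1)}$. Let $P_i$ be the matrix that computes the check bits. Reduce $P_iA^{(i+1)}$ modulo $2^i$, split each of its rows into $i$ rows of binary digits, and append these to $A^{(i+1)}$. Finally put $A=A^{(1)}$. If $c_1$ is small enough, the number of rows of $A$ is at most
$$M\prod_{i\ge1}\bigl(1+10\,i\,\theta_i^{1/3}\bigr)\le(1+\eta)M.$$

For $i=1,\dots,J+1$ we compute an integer estimate of $A^{(i)}\bx$ that is correct in every coordinate where $|e_j|<2^{i-2}$. For $i=1$ this is done by rounding. Suppose that we have the estimate for $i\le J$. Combining its digit coordinates with weights $1,2,\dots,2^{i-1}$ gives an estimate of a vector $(A^{(i+1)}\bx,\bv)$ with
$$\bv\equiv P_iA^{(i+1)}\bx\pmod{2^i}.$$
The error $\bz$ of this estimate has at most $\theta_iM$ nonzero entries, and we know $(P_i\mid-I)\bz\bmod2^i$. The binary decoder finds $\bz\bmod2$. Subtracting this residue and halving does not enlarge the support, so $i$ repetitions give $\bz\bmod2^i$. We then know $A^{(i+1)}\bx\bmod2^i$. Round each of the corresponding measurements to the nearest integer in its residue class. The result is correct wherever $|e_j|<2^{i-1}$, which completes the induction.

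By the choice of $J$, the last estimate is correct everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $1/\eta=\lceil C/\eps\rceil$ for a large absolute constant $C$. If $C_0$ is large, then \eqref{range} and \eqref{Q} give $\kappa^2b\le4rs$ and $\Gamma(4/\eta)^v\le\eta s$. Apply Lemma~\ref{mobius} to $B$ and then Lemma~\ref{noise} to $A_0$. By \eqref{rows}, the resulting matrix $A$ has at most $(2+O(\eta))s\le(2+\eps)s$ rows.

From $A\bx+\be$ we compute $A_0\bx$, then $B\bx=TA_0\bx$, and then $\bx$ by Proposition~\ref{decode}. This proves (2) for a suitable $c_0$. For (1), write a nonzero $\bz\in\ZZ^d_{2s}$ as $\bx-\bx'$ with $\bx,\bx'\in\ZZ^d_s$. If the asserted inequality failed, the vector $\frac12A(\bx+\bx')$ would be decoded both to $\bx$ and to $\bx'$. Linear independence follows because $A$ is an integer matrix.
\end{proof}

\section{List reconstruction}\label{lists}

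In this section we prove Theorem~\ref{list}. We keep the scheme \eqref{B} but choose $b$, $p$, $V$ and $H$ differently. Each cell will now receive a bounded list of predictions. The parameters $r$ and $\eta$ are fixed, and implied constants may depend on them.

Blocks will have length $O(\log s)$, so we can afford to derandomize the argument of Zyablov and Pinsker \cite{ZP} on them. By a \emph{requirement} on $\FF_p^g$ we mean an integer $u\le g$, a family $\mathcal X$ of at most $p^{Cg}$ subsets of $\FF_p^g$, each of size at most $p^{u-g/\kappa}$, and a distinguished member $X_0\in\mathcal X$.

\begin{lem}\label{hash}
Fix $p$, $\kappa$ and an integer $C\ge1$, and let $g$ be large. Given at most $\kappa$ requirements, one can find in time $p^{O(g)}$ an invertible $g\times g$ matrix over $\FF_p$ with the following property. For each requirement, the first $u$ rows annihilate no nonzero element of $X_0$, and they define a map that is at most $p^{(C+2)\kappa}$-to-one on every $X\in\mathcal X$.
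\end{lem}

\begin{proof}
Put $k=(C+2)\kappa$, and consider a uniformly random matrix and one requirement. The expected number of annihilated nonzero elements of $X_0$ is at most $p^{-g/\kappa}$. The expected number of choices of $X\in\mathcal X$ together with $k$ linearly independent elements of $X$ having a common image is at most $p^{Cg}p^up^{-kg/\kappa}\le p^{-g}$.

Summed over all requirements, these expectations are less than $1$. There are $p^{O(g)}$ events, so choosing the rows one at a time by conditional expectations avoids all of them in time $p^{O(g)}$. Every fiber inside a set $X$ then spans a space of dimension less than $k$.

Finally, go through the rows in order, replacing any row that depends on its predecessors by one that does not. This can only shrink the kernel of each initial set of rows.
\end{proof}

We also quote the following result on the folded Reed--Solomon codes of Guruswami and Rudra \cite{GR}. The algorithm is that of \cite{GW}, and the constant list size is proved in \cite{KRSW}.

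\begin{thm}[\cite{GR,GW,KRSW}]\label{folded}
For every $K\ge1$ and $0<\theta<1$ there are $a_0$ and $K'$ with the following property. Let $a\ge a_0$ and let $q>an$ be a prime power. Consider the folded Reed--Solomon code in $(\FF_q^a)^n$ of codimension $\lceil\theta an\rceil$ over $\FF_q$. Its nonzero codewords have more than $\theta n$ nonzero symbols. Given at most $K$ candidates for each of the $n$ symbols, at most $K'$ codewords match a candidate in all but at most $\theta n/2$ positions. These codewords can be found deterministically in time $q^{O_{K,\theta}(1)}$.
\end{thm}

Fix a prime $p>2^\kappa$. This determines $Q$. Define the constants
$$\Lambda_0=p^{3\kappa},\qquad\Lambda_1=\Lambda_0^\ell,\qquad\Lambda_2=p^{(2\Lambda_1+2)\kappa},\qquad\theta=\frac1{\kappa\lceil\log_2Q\rceil}.$$
Let $a_0$ and $\Lambda_3=K'$ be given by Theorem~\ref{folded} for $K=\Lambda_2$. Fix an integer $a\ge a_0$ with $p^{a/\kappa}\ge2\Lambda_1$. For large $s$, let $D$ be the least power of $8$ exceeding $\log_2(16rs)$, and put
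$$b=aD,\qquad\Delta=(1+7\eta)s/b,\qquad\delta=\Delta/n.$$
Then $L=O(\log s)$ and $1/(16r)\le\delta\le1/4$. Moreover $\lambda\to0$ as $s\to\infty$.

For $2\le c\le\kappa$, at most $2^Lp^{(c-2)b}\le p^{cb-L/\kappa}$ vectors in $\FF_p^L$ are $(c-2)b$-sparse. Lemma~\ref{hash}, with $g=L$ and $C=1$, therefore gives a matrix $V$ that satisfies (V) and whose first $cb$ rows are at most $\Lambda_0$-to-one on these vectors.

\begin{lem}\label{guess}
Let $0\le t\le\ell$. Given a residue $\hat\bmu\in(\ZZ/p^t)^L$, one can compute in time $s^{O(1)}$ a list of at most $\Lambda_1$ values for each cell, with the following property. If $\bz\in\ZZ^L$ and $\bmu(\bz)\equiv\hat\bmu\pmod{p^t}$, then all but at most $(1+\eta)\|\bz\|_0/b+4$ cells of $\bmu(\bz)\bmod p^{t+1}$ are in their lists.
\end{lem}

\begin{proof}
For a cell $c$, put $c'=\lfloor c/(1+\eta)\rfloor$. If $c'<2$, leave its list empty. Otherwise, list the values of cell $c$ of $\bmu(\bz')\bmod p^{t+1}$ over all $(c'-2)b$-sparse $\bz'\in(\ZZ/Q)^L$ with $\bmu(\bz')\equiv\hat\bmu\pmod{p^t}$. This takes time $Q^Ls^{O(1)}=s^{O(1)}$. The true value can be missing only if $(c'-2)b<\|\bz\|_0$, which implies $c<(1+\eta)(\|\bz\|_0/b+3)$.

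It remains to bound the size of a list. The value contributed by $\bz'$ depends only on $\bz'\bmod p^j$, where $j=\max(0,t+1-h(c))$. By \eqref{level} we have $h(c')<h(c)$. Hence $j\le\ell$, and $\hat\bmu$ determines the first $c'b$ entries of $V\bz'$ modulo $p^j$. Each of the first $j$ base-$p$ digit vectors of $\bz'$ is $(c'-2)b$-sparse. Its image modulo $p$ under the first $c'b$ rows of $V$ is determined by the preceding digits. So there are at most $\Lambda_0$ choices for each digit, and at most $\Lambda_0^j\le\Lambda_1$ choices in all.
\end{proof}

We next define $H$, following the distance amplification of \cite{AEL}. Cut each cell into $D$ symbols from $\FF_p^a$ and send one along each edge. Every right vertex receives a word in $(\FF_p^a)^D=\FF_p^b$.

For each assignment of lists of size at most $\Lambda_1$ to $D$ edges, let $X$ be the set of words that miss their lists on at most $(1+\eta)\delta D$ edges. There are at most $(p^a+1)^{\Lambda_1D}\le p^{2\Lambda_1b}$ such sets, and each satisfies
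$$|X|\le(2\Lambda_1)^Dp^{(1+\eta)\delta b}\le p^{(1+\eta)\delta b+b/\kappa}.$$
Let $X_0$ be the set for which every list is $\{0\}$. Apply Lemma~\ref{hash} with $g=b$, $C=2\Lambda_1$ and
$$u=\rho:=\lceil(1+\eta)\delta b+2b/\kappa\rceil\le b.$$
Let $H_1$ apply the first $\rho$ rows of the resulting matrix at every right vertex.

Now put $q=p^D>an$ and identify $\FF_p^b$ linearly with $\FF_q^a$. Let $H_2$ apply the parity checks of the code in Theorem~\ref{folded}, written over $\FF_p$, to the $n$ received words. It has at most $\theta nb+D$ rows. The matrix $H$ consists of the rows of $H_1$ and $H_2$.

\begin{lem}\label{outerlist}
For large $s$, the matrix $H$ satisfies {\rm(H)}. Given $H\bxi$ and a list of at most $\Lambda_1$ values for each cell, one can compute in polynomial time at most $\Lambda_3$ candidates that include $\bxi$, provided that $\bxi$ misses its lists in at most $\Delta$ cells.
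\end{lem}

\begin{proof}
The lists for the cells induce lists for the edges. By (S), at most $\lambda^2n/(\eta^2\delta)\le\theta n/2$ right vertices have more than $(1+\eta)\delta D$ edges from exceptional cells. At every other right vertex, the received word lies in a known set $X$ and has a known image under $H_1$. This leaves at most $\Lambda_2$ candidates, which we find by enumerating all $p^b=s^{O(1)}$ words. Translate these lists by any vector with the prescribed $H_2$-syndrome and apply Theorem~\ref{folded}.

Suppose now that $H\bxi=0$ and that $\bxi$ has at most $\Delta$ nonzero cells. By the same count and the property of $X_0$, all but $\theta n/2$ of the received words vanish. They form a codeword of the folded code, so all of them vanish.
\end{proof}

Define $B$ by \eqref{B}. Since $(1+\eta)^2s/b+4N\le\Delta$, Proposition~\ref{pack} gives
\begin{equation}\label{unique}
\|\bz\|_0\le(1+\eta)s\ \text{ and }\ B\bz\equiv0\pmod Q\quad\Longrightarrow\quad\bz\equiv0\pmod p.
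\end{equation}
In particular, any $s$ columns of $B$ are independent and \eqref{cramer} still holds.

A signal can have arbitrarily many digits, so we must keep the lists from multiplying indefinitely. We do this with the tree argument that Gopalan, Guruswami and Raghavendra \cite{GGR} used for interleaved codes.

\begin{prop}\label{alllist}
For every $\by$, the equation $B\bx=\by$ has $O(1)$ solutions in $\ZZ^d_s$, and they can be found in polynomial time.
\end{prop}

\begin{proof}
Let $\bx$ be a solution, let $t\le\ell$, and suppose that $\hat\bmu\equiv\bmu(\bx)\pmod{p^t}$. Lemma~\ref{guess} gives lists for the cells of $\bxi=p^{-t}(\bmu(\bx)-\hat\bmu)\bmod p$, with at most $(1+\eta)s/b+4N\le\Delta$ exceptions. We know $H\bxi$ from \eqref{B}. By Lemma~\ref{outerlist}, we can extend $\hat\bmu$ to at most $\Lambda_3$ candidates for $\bmu(\bx)\bmod p^{t+1}$.

Do this for $t=0,\dots,\ell$ and for every candidate, discarding a candidate if a required division is not exact. We obtain at most $\Lambda_3^{\ell+1}$ candidates for $\bx\bmod p$. Subtracting each candidate, dividing by $p$ and repeating gives a set of at most $\Lambda_4=\Lambda_3^{(\ell+1)^2}$ residues. This set contains $\bx\bmod Q$ for every solution $\bx$.

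We now build a tree of states $(S,\by')$, where $S$ is a set of coordinates, starting from $(\emptyset,\by)$. Say that an integer vector $\bx$ \emph{fits} a state if $B\bx=\by'$ and $|S\cup\supp\bx|\le s$. At each state, compute the above set of residues for $\by'$, and represent them by vectors $\hat\bx$ with entries in $(-Q/2,Q/2)$. Keep those with
$$B\hat\bx\equiv\by'\pmod Q\qquad\text{and}\qquad|S\cup\supp\hat\bx|\le s.$$
The residue of every fitting vector is kept. There are two cases.

Suppose first that some kept $\hat\bx$ has at most $\eta s$ nonzero entries outside $S$. Every fitting $\bx$ then satisfies $\|\bx-\hat\bx\|_0\le(1+\eta)s$, so $\bx\equiv\hat\bx\pmod p$ by \eqref{unique}. Let $\bx_0\equiv\hat\bx\pmod p$ have entries in $(-p/2,p/2)$. Record this digit and pass to the single state $(S,(\by'-B\bx_0)/p)$, which $(\bx-\bx_0)/p$ fits.

Otherwise, branch to the states $(S\cup\supp\hat\bx,\by')$ for all kept $\hat\bx$. Every fitting $\bx$ fits one of them, and in each of them $|S|$ has grown by more than $\eta s$.

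The second case occurs at most $1/\eta$ times along a path, so the tree has at most $\Lambda_4^{1/\eta}$ paths. By \eqref{cramer}, we may stop each path after polynomially many digits. Every solution is spelled out by the digits along one path. It remains to test these candidates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{list}]
By \eqref{sizes}, the number of rows of $B$ coming from $H_1$ is
$$n\rho\le(1+\eta)(1+7\eta)s+2\eta s+n,$$
where $n=o(s)$. Apply Lemma~\ref{mobius} to these rows, with $\Gamma=\kappa D^2\rho=O(\log^3s)$ and $v=O(1)$. Split the rows coming from $H_2$ into binary digits. This produces at most
$$(\theta nb+D)\lceil\log_2Q\rceil\le\eta s+O(\log s)$$
rows. Altogether we have $B=TA_0$, where $A_0$ is a matrix of zeros and ones with at most $(1+20\eta)s$ rows for large $s$.

Apply Lemma~\ref{noise} to $A_0$, with $1/\eta=\lceil30/\eps\rceil$. The resulting matrix $A$ has at most $(1+\eps)s$ rows. For a suitable absolute $c_0$, all $\bx\in\ZZ^d_s$ with $\|A\bx-\by\|\le c_0\eps^{3/2}\sqrt m$ have the same image under $A_0$, and we can compute it. Proposition~\ref{alllist} then gives a bounded list containing all of them, and we discard the other members of the list.
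\end{proof}

\begin{rem}
A few random measurements single out the signal. Append $k$ uniformly random rows of zeros and ones to $A_0$ before applying Lemma~\ref{noise}. For a fixed $\bx$, each wrong candidate agrees with $\bx$ on all of them with probability at most $2^{-k}$. Taking $k=\lfloor\eta s\rfloor$, any fixed $\bx\in\ZZ^d_s$ is recovered exactly from $(1+\eps)s$ noisy measurements, with exponentially small failure probability.
\end{rem}

\section{A quadratic residue matrix}\label{residues}

Euler's criterion shows that the full matrix of Legendre symbols has rank $(p+1)/2$ modulo $p$. This is familiar from the study of $p$-ranks of Paley graphs \cite{BvE}. The same factorization controls every maximal minor of our matrix.

\begin{proof}[Proof of Theorem~\ref{paley}]
Since $m-1=(p-1)/2$, we have
$$\left(\frac{i+j}p\right)\equiv(i+j)^{m-1}=\sum_{k=0}^{m-1}\binom{m-1}ki^{m-1-k}j^k\pmod p,$$
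with the convention $0^0=1$. Thus $A\equiv UW\pmod p$, where
$$U=\left(\binom{m-1}ki^{m-1-k}\right)_{0\le i,k<m}$$
and $W$ has the columns $(1,j,\dots,j^{m-1})^\top$ for $0\le j<p$, followed by $(0,\dots,0,1)^\top$. The matrix $U$ is a Vandermonde matrix whose columns have been reordered and multiplied by units, so it is invertible modulo $p$. Every maximal minor of $W$ is, up to sign, a Vandermonde determinant of order $m$ or $m-1$ with distinct nodes. Hence no maximal minor of $A$ is divisible by $p$.

To reconstruct $\bx$, round the measurements to obtain $A\bx$, and multiply by $U^{-1}$ to obtain $W\bx\bmod p$. Try all $p^2$ residues for the first and last coordinates, and apply (RS) to the others. Exactly one $s$-sparse vector over $\FF_p$ is consistent with the data, namely $\bx\bmod p$. Now lift as in step (5) of the Reconstruction Algorithm.
\end{proof}

\begin{example}
For $p=7$ we obtain
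$$A=\begin{pmatrix}0&1&1&-1&1&-1&-1&1\\1&1&-1&1&-1&-1&0&1\\1&-1&1&-1&-1&0&1&1\\-1&1&-1&-1&0&1&1&1\end{pmatrix}.$$
None of its $70$ maximal minors is divisible by $7$. The case $p=5$ has the same dimensions as the $3\times6$ example in \cite{FNS}.
\end{example}

\end{document}
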